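# EXACTLY GAUSSIAN WAVELET COEFFICIENTS FOR ANY KNOWN NOISE DENSITY, AND RATE-OPTIMAL DE-NOISING FOR LOG-CONCAVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

An orthogonal wavelet transform of i.i.d. non-Gaussian noise has dependent coefficients whose distribution changes with the resolution level. Must every wavelet transform have this defect? For each known noise density and each number of vanishing moments, we construct a nonlinear version of the piecewise polynomial wavelet transform whose detail coefficients, under pure noise, are exactly i.i.d. standard normal across all levels. One threshold rule then gives noise-free reconstruction for every noise density: with prescribed probability, the estimate is a polynomial on every dyadic block on which the curve is. For log-concave noise, its mean absolute error over Besov balls with $1/p<s<M$, where $M$ is the number of vanishing moments, is within a constant factor of the best possible for any noise-free estimator. The constant depends on neither the noise nor the sample size, provided the radius is above the parametric noise level. The optimal risk is given by a Rényi modulus of the noise. Finally we determine when the transform can be a true pyramid, with i.i.d. coarse coefficients independent of the details. With one vanishing moment this is possible exactly for Gaussian, log-gamma and exponential densities. With two or more it is possible only for the Gaussian.

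## 1. INTRODUCTION

Suppose we observe

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

where $x_i=(i-\frac12)/n$ and the $\epsilon_i$ are i.i.d. with a known density $g$. When $g$ is Gaussian, the VisuShrink procedure of Donoho and Johnstone (1994) rests on three facts:

(1). A wavelet coefficient is not affected by a curve which is a polynomial of low degree on its support.

(2). The coefficients of the noise are i.i.d. normal, so one threshold removes all of them.

(3). The resulting "noise-free" estimator is essentially the best of its kind (Donoho 1995).

Wu (1999) asked what remains of this for other noise. He pointed out that (2) fails, and that the failure is worst at the finest levels, which hold most of the coefficients. The threshold then depends on the noise, the level and the wavelet. For shifted exponential noise he obtained thresholds of order $\log n$ and a risk bound with a factor of order $(\log n)^2$. Averkamp and Houdré (2003, 2005) developed the theory of thresholding linear coefficients for wide classes of noise.

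Several authors have changed the transform instead. Donoho and Yu (2000) and Brown, Cai and Zhou (2008) use local medians, which require little knowledge of $g$. Fryzlewicz (2018) uses likelihood ratios. These coefficients are only approximately normal. Kolaczyk and Nowak (2004) obtain exact multiscale factorizations for Gaussian, Poisson and multinomial data.

There is also a question of accuracy. Averages and medians lead to the Gaussian rate $n^{-s/(2s+1)}$ for smoothness $s$, whereas exponential noise allows $n^{-s/(s+1)}$. Jirak, Meister and Reiß (2014) attain such rates adaptively on Hölder classes for one-sided errors, without a noise-free requirement. For a single location parameter, the benchmark that covers regular and irregular noise together is the Hellinger modulus; see Donoho and Liu (1991), Compton and Valiant (2025) and Wang and Gao (2026).

Can all three facts be recovered at once for non-Gaussian noise? We show that (1) and (2) hold exactly, for every density $g$, if the transform is allowed to be nonlinear. For every log-concave $g$ we prove a form of (3), with upper and lower bounds that match up to constants at each sample size. The benchmark for noise-free estimation turns out to be a Rényi modulus in place of the Hellinger modulus. We also find all densities for which the coarse coefficients can stay i.i.d. and independent of the details. Wu's shifted exponential is one of three families.

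Section 2 defines the transform and the threshold rule. Section 3 states the main results. Section 4 gives examples and the classification, and Section 5 concludes. All proofs are in the appendix.

## 2. NONLINEAR WAVELET ESTIMATION

### 2.1 Wavelets

Fix the number $M\ge1$ of vanishing moments and let $n=M2^J$, $J\geq1$. We identify $f$ with the vector of values $f_i=f(x_i)$. At level $j=0,\ldots,J$ the indices are divided into $2^j$ consecutive *blocks* of size $m_j=n2^{-j}$. "Polynomial" always means polynomial of degree less than $M$, and $\mathcal P_I\subset R^I$ is the space of polynomials on the block $I$.

A block $I$ of level $j<J$ has halves $I^-$ and $I^+$. Define the $M$-dimensional space $W_I$ by the orthogonal decomposition

$$\mathcal P_{I^-}\oplus\mathcal P_{I^+}=\mathcal P_I\oplus W_I .$$

Orthonormal bases of the $W_I$ are the discrete wavelets of Alpert (1993). For $M=1$ they are the Haar wavelets. We identify $W_I$ with $R^M$ and write $\omega_I$ for the component of $y$ in $W_I$. The $n-M$ numbers in $(\omega_I)$, together with the least squares polynomial on the whole design, determine $y$.

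### 2.2 The transform

Let $r_I$ be the component of $(y_i)_{i\in I}$ orthogonal to $\mathcal P_{I^-}\oplus\mathcal P_{I^+}$. It carries the same information as the finer coefficients $\omega_K$, $K\subsetneq I$. Put

$$F_I(w,P)=\prod_{i\in I}g\big((r_I+w+P)_i\big),\qquad q_I(w)\propto\int_{\mathcal P_I}F_I(w,P)\,dP,\qquad w\in W_I. \tag{2}$$

Under pure noise, $q_I$ is the conditional density of $\omega_I$ given $r_I$.

Let $w$ be a random vector with density $q_I$, and let $\Phi$ be the standard normal distribution function. The new coefficients are $Z_I=(Z_{I,1},\ldots,Z_{I,M})$, where

$$\Phi(Z_{I,l})=Pr\big(w_l\le\omega_{I,l}\mid w_1=\omega_{I,1},\ldots,w_{l-1}=\omega_{I,l-1}\big). \tag{3}$$

The right side is a ratio of two integrals of $F_I$. If the ratio is undefined we set $Z_{I,l}=\infty$. For Gaussian noise with variance $\sigma^2$ we get $Z_I=\omega_I/\sigma$, the usual transform.

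The two ingredients are classical: conditioning on residuals (Pitman 1939), and successive conditional distribution functions (Rosenblatt 1952; see also O'Reilly and Quesenberry 1973). Conditioning from fine levels to coarse levels is what preserves locality and vanishing moments.

### 2.3 Threshold rule

Fix $0<\alpha\le1/10$. We call an estimator $\tilde f$ **$\alpha$-noise-free** if for every $f\in R^n$

$$Pr\big(\tilde f\text{ is a polynomial on every block on which }f\text{ is a polynomial}\big)\ge1-\alpha .$$

Thus a coefficient which is zero, together with all finer coefficients beneath it, must be estimated as zero. This is weaker than the coefficientwise shrinkage condition of Donoho (1995).

Set

$$a_j=\log(2^j/\alpha),\qquad \lambda_j=(2M+16)\,a_j .$$

Call a block $I$ *quiet* if for every block $K\subseteq I$, of level $k<J$,

$$\sum_{I':\,K\subseteq I'\subseteq I}|Z_{I'}|^2\le\lambda_k. \tag{4}$$

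Blocks of level $J$ are quiet, so the maximal quiet blocks form a partition. On each of them our estimator $\hat f$ is a maximum likelihood polynomial. Such a polynomial exists when $g$ is log-concave, where we always take the upper semicontinuous version of $g$. For other $g$, any polynomial fit may be used.

Rule (4) is a form of tree-structured thresholding; compare Autin, Freyermuth and von Sachs (2011). Its thresholds do not involve $g$.

## 3. REGRESSION WITH NON-GAUSSIAN ERRORS

**Theorem 1.** Let $g$ be any density.

(a) $Z_I$ depends only on the observations in $I$, and is unchanged when a polynomial is added to them.

(b) Under pure noise the $n-M$ coefficients $Z_{I,l}$ are i.i.d. $N(0,1)$. For any $f$, the same holds for the coefficients of all blocks on which $f$ is a polynomial.

(c) There is a map which recovers $(\omega_I)$ from $(Z_I)$ almost surely under pure noise. If $g$ is positive on a half-line, it does so almost surely for every $f$.

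In particular the universal threshold $\sqrt{2\log n}$ has exactly its Gaussian false alarm probability, even for Cauchy noise.

To describe the risk, define for $a\ge2$

$$\Psi_a(t)=-\log\int g(x)^{1-1/a}\,g(x+t)^{1/a}\,dx,\qquad \rho(m,a)=\max\{|t|:\ m\Psi_a(t)\le1\}.$$

Up to a factor, $\Psi_a(t)$ is the Rényi divergence of order $1-1/a$ between $g$ and its translate. We call $\rho$ the *Rényi modulus*. For $a=2$ it is a version of the Hellinger modulus. The effective noise level at resolution $j$ is

$$\rho_j=\rho(m_j,a_j).$$

Let $e_k(i)$ be the error of best uniform polynomial approximation to $f$ on the block of level $k$ containing $i$.

**Theorem 2.** For every density $g$, the estimator $\hat f$ is $\alpha$-noise-free. If $g$ is log-concave, then for all $f\in R^n$, all $i$ and $1\le r\le2$,

$$E|\hat f_i-f_i|^r\le c_M\min_{0\le j\le J}\Big\{\rho_j^{\,r}+\sum_{k=j}^{J-1}(k-j+1)^r\rho_k^{\,r-1}e_k(i)\Big\}, \tag{5}$$

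where $c_M$ depends only on $M$.

So at each point the estimator behaves as if the best resolution level were known. The next theorem compares it with all noise-free estimators. Let

$$\mathcal A(s,L)=\Big\{f:\ \frac1n\sum_ie_k(i)\le L2^{-ks}\ \text{ for all }k<J\Big\}.$$

Let $B^s_{p,q}(L)$ be the set of continuous functions on $[0,1]$ whose Besov seminorm, defined by the $M$-th modulus of smoothness, is at most $L$. For a class $\mathcal F$ write

$$R_r(\tilde f,\mathcal F)=\sup_{f\in\mathcal F}\Big(\frac1n\sum_iE|\tilde f_i-f_i|^r\Big)^{1/r}.$$

**Theorem 3.** Let $g$ be log-concave, $1\le r\le2$, $s>r-1$ and $L\ge\rho_0$. Let $\mathcal F$ be $\mathcal A(s,L)$, or $B^s_{p,q}(L)$ with $1\le p,q\le\infty$ and $1/p<s<M$. Put

$$R^*=\min_{0\le j\le J}\big\{\rho_j+L2^{-js}1_{j<J}\big\}.$$

Then

$$c\,R^*\ \le\ \inf_{\tilde f\ \alpha\text{-noise-free}}R_r(\tilde f,\mathcal F)\ \le\ R_r(\hat f,\mathcal F)\ \le\ c'R^* .$$

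The positive constants $c,c'$ depend only on $M,s,r$, and on $p,q$ in the Besov case. They do not depend on $g$, $n$, $L$ or $\alpha$.

The competing estimators may know $\mathcal F$ and need not use wavelets. The estimator $\hat f$ uses neither $\mathcal F$ nor $r$.

## 4. DISCUSSION

### 4.1 The price of noise-free reconstruction

Direct integration gives the following moduli. The last column is the order of $R^*$ as $n\to\infty$ with the other parameters fixed.

| Noise | $\rho(m,a)$ | Optimal noise-free risk |
|---|---|---|
| Gaussian, variance $\sigma^2$ | $\sigma a\sqrt{2/((a-1)m)}$ | $(\log n/n)^{s/(2s+1)}$ |
| Shifted exponential, scale $\sigma$ | $\sigma a/m$ | $(\log n/n)^{s/(s+1)}$ |
| Uniform, width $\sigma$ | $\sigma(1-e^{-1/m})$ | $n^{-s/(s+1)}$ |

Exponential noise forces larger thresholds on linear coefficients than Gaussian noise does. Yet it permits noise-free reconstruction at a polynomially faster rate. The familiar logarithm of VisuShrink also depends on the noise: it is necessary in the first two rows and absent in the third.

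Independence across levels is what gives the sharp logarithms. The sum in (4) has up to $k+1$ terms, and there are $2^k$ choices of $K$. Bounding each term separately would require a threshold of order $k^2$. Since the sum is exactly chi-squared under pure noise, order $k$ is enough.

### 4.2 Haar function

Let $M=1$, with the Haar wavelet positive on $I^-$. Let $U^-$ and $U^+$ be independent, with densities in $t$ proportional to $\prod_{i\in I^\pm}g(y_i-t)$. Then (3) becomes

$$\Phi(Z_I)=Pr(U^->U^+).$$

For Wu's density $g(x)=\sigma^{-1}e^{-(x/\sigma+1)}1_{x\ge-\sigma}$ and a block of size $m$, this gives

$$\Phi(Z_I)=F_0\Big(\frac{m}{2\sigma}\big(\min_{I^-}y_i-\min_{I^+}y_i\big)\Big),$$

where $F_0$ is the standard Laplace distribution function. The Laplace law which Wu found at the finest level now appears at every level. The underlying pyramid of minima is that of the morphological Haar wavelet (Heijmans and Goutsias 2000).

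The fit on a quiet block is $\min_Iy_i+\sigma$. To find these blocks, put $T_I=-\infty$ at level $J$ and $T_I=|Z_I|^2+\max(-\lambda_j,T_{I^-},T_{I^+})$ at level $j<J$. Then $I$ is quiet exactly when $T_I\le0$. The whole procedure takes $O(n)$ operations.

### 4.3 Which noise admits a pyramid?

In the last example, pairwise minima are again i.i.d. and are independent of the pairwise differences. The next level therefore faces a problem of the same kind and half the size, as it does for Gaussian noise. We now ask when this can happen, allowing overlapping filters and arbitrary nonlinearity.

Let $N\ge M$. A *pyramid step of order $M$* for $g$ is a one-to-one Borel map $y\mapsto(c,d)$ from $R^{2N}$ to $R^N\times R^N$ with two properties:

(1). For every polynomial $P$, we have $d(y+P)=d(y)$ and $c(y+P)=c(y)+AP$. Here $A$ is linear and maps the vector of ones to the vector of ones.

(2). Under pure noise, $c_1,\ldots,c_N$ are i.i.d. and independent of $d$.

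**Theorem 4.** Let $g$ be a density and $N\ge M$. A pyramid step of order $M=1$ exists if and only if $g$ is one of the following:

(i) Gaussian;

(ii) log-gamma, $g(x)\propto\exp(\kappa\gamma x-\mu e^{\gamma x})$ with $\kappa,\mu>0$ and $\gamma\ne0$;

(iii) shifted exponential, or its reflection.

A pyramid step of order $M\ge2$ exists if and only if $g$ is Gaussian.

For $N=1$ and under regularity conditions, this list is the classical one for location families with a real sufficient statistic (Dynkin 1951, Ferguson 1962, Pfanzagl 1972). Theorem 4 shows that longer filters and discontinuous maps add nothing to it. It also shows that no nonlinear version of $D4$ or $S8$ can be a pyramid step for non-Gaussian noise. This explains why (2) consults all the finer coefficients of a block.

## 5. CONCLUSION

For any known noise density there is a local transform with vanishing moments whose noise coefficients are exactly i.i.d. normal. For log-concave noise, thresholding these coefficients attains the best order of risk that noise-free reconstruction allows on the classes of Theorem 3.

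The results have limits. The density, including its scale, is assumed known. The risk bounds do not cover heavy tails, although Theorem 1 and the noise-free property do. The reconstruction is piecewise polynomial and may jump between blocks. For general $g$, each coefficient requires integrals of dimension up to $2M$, and we have not tuned the constants in (4) for practical use.

## 6. APPENDIX

**Proof of Theorem 1:**

Both $r_I$ and $\omega_I$ are projections of $(y_i)_{i\in I}$ onto spaces orthogonal to $\mathcal P_I$. This proves (a).

List the blocks level by level, from level $J-1$ to level $0$. A block listed before $I$ is either inside $I$ or disjoint from it. The coefficients of the disjoint blocks are independent of $(\epsilon_i)_{i\in I}$. So under pure noise $q_I$ is the conditional density of $\omega_I$ given all earlier coefficients.

By (3), each $\Phi(Z_{I,l})$ is therefore uniform given all earlier scalar coordinates of $\omega$. The earlier coordinates of $Z$ are functions of these. This proves the first part of (b), and the second part follows from (a).

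Applying the conditional quantile functions in the same order recovers $\omega$ from $Z$ almost surely under pure noise. The density of $\omega$ under pure noise is $\int\prod_ig((\omega+P)_i)\,dP$, the integral being over polynomials on the whole design. If $g$ is positive on a half-line, this density is positive everywhere. The exceptional set then has Lebesgue measure zero, so it has probability zero for every $f$. ∎

From here until the end of the proof of Theorem 3, $g$ is log-concave, except where stated, and $V=-\log g$. The letters $c,c',\ldots$ denote positive constants that depend only on $M$, unless other dependence is indicated. Put

$$\ell_I(P)=\sum_{i\in I}V(y_i-P_i),\qquad \ell_I^*=\min_{P\in\mathcal P_I}\ell_I(P).$$

The first lemma holds for every data vector. It plays the part of Bessel's inequality.

**Lemma 1.** If $|Z_I|<\infty$, then $\ell_I^*<\infty$ and

$$\ell_I^*-\ell_{I^-}^*-\ell_{I^+}^*\le2|Z_I|^2+6M^2 .$$

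Consequently, if $I$ is quiet, $\hat P$ minimizes $\ell_I$, and $K\subseteq I$ has level $k$, then

$$\ell_K(\hat P)-\ell_K^*\le B_0a_k, \tag{6}$$

where $B_0$ depends only on $M$.

Proof: Let $F$ be an upper semicontinuous log-concave function on $R^d$ with $0<\int F<\infty$ and maximum $F^*=F(x^*)$. Let $X$ have density proportional to $F$. Since $\sqrt{F(x)F^*}\le F((x+x^*)/2)$, we have $E(F^*/F(X))^{1/2}\le2^d$. Hence

$$Pr\big(F(X)<e^{-b}F^*\big)\le2^de^{-b/2}.$$

Suppose $Pr(X_1\le x)$ and $Pr(X_1\ge x)$ are both at least $\eta>0$. If $2^de^{-b/2}<\eta$, the convex set $\{F\ge e^{-b}F^*\}$ meets both half-spaces, so it meets the hyperplane between them. Therefore

$$\max F(x,\cdot)\ge4^{-d}\eta^2F^*. \tag{7}$$

The slice $F(x,\cdot)$ has positive integral, because $x$ is interior to the support of the log-concave marginal.

Apply (7) to $F_I$ and then to its successive slices, fixing $w_l=\omega_{I,l}$ for $l=1,\ldots,M$. At step $l$ we have $d\le2M$ and

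$$\eta=\Phi(-|Z_{I,l}|)\ge\tfrac14e^{-Z_{I,l}^2}.$$

The initial maximum is $\exp(-\ell^*_{I^-}-\ell^*_{I^+})$, and the final maximum is $\exp(-\ell_I^*)$. Since $(2M^2+2M)\log4\le6M^2$, the first claim follows.

Next, $\ell_I=\ell_{I^-}+\ell_{I^+}$ gives

$$\ell_{I^\pm}(P)-\ell^*_{I^\pm}\le\ell_I(P)-\ell_I^*+2|Z_I|^2+6M^2 .$$

Iterate from $I$ down to $K$, and use (4) for the parent of $K$. The left side of (6) is then at most $2\lambda_k+6M^2k$, and $k\le a_k/\log2$. ∎

We next collect properties of the modulus. The function $e^{-\Psi_a}$ is continuous, at most one, equal to one at zero, and tends to zero at infinity. It is log-concave by Prékopa's theorem. So $\Psi_a$ is convex and $\rho=\rho(m,a)$ is positive and finite. Choose a sign $\varsigma$ with $m\Psi_a(\varsigma\rho)\le1$. By convexity,

$$m\Psi_a(t)\ge|t|/\rho\quad(|t|>\rho),\qquad m\Psi_a(\varsigma t)\le t/\rho\quad(0\le t\le\rho). \tag{8}$$

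For $a'\ge a$, Jensen's inequality gives $\Psi_{a'}\ge(a/a')\Psi_a$. With (8), this yields $\rho(m',a')\le\frac{ma'}{m'a}\rho(m,a)$ for $m'\le m$. In particular

$$\rho_k\le(k-j+1)2^{k-j}\rho_j\quad(k\ge j),\qquad \rho_{j+1}\le4\rho_j. \tag{9}$$

For a block $K$ of size $m$ and $v\in R^K$, put

$$S(v)=\sum_{i\in K}\big[V(\epsilon_i+v_i)-V(\epsilon_i)\big].$$

This is a convex function of $v$ with values in $(-\infty,\infty]$. It satisfies

$$S(0)=0,\qquad Ee^{-S(v)}\le1,\qquad Ee^{-S(v)/a}=\exp\Big(-\sum_i\Psi_a(v_i)\Big). \tag{10}$$

**Lemma 2.** Let $a\ge2$, and let $\rho=\rho(m,a)$ and $\varsigma$ be as above.

(a) If $0\le\varsigma v_i\le\beta\rho$ for all $i$, and $0<\theta\le1$, then $Pr(S(v)>\theta a)\le8\beta/\theta$.

(b) Let $h\in R^K$ be fixed with $\|h\|_\infty\le\rho$, let $B\ge1$, and put

$$\xi=\sup\{\|P\|_\infty/\rho:\ P\in\mathcal P_K,\ S(h-P)\le Ba\},$$

with $\sup\emptyset=0$. Then $Pr(\xi>x)\le c'e^{-cx}$ for all $x>0$, where $c,c'$ depend only on $M$ and $B$.

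Proof: (a) By convexity $S(v)\le\theta S(v/\theta)$, so it is enough to take $\theta=1$. We may assume $\beta\le1$. The function

$$\varphi(u)=1-1/a+u/a-u^{1/a}$$

is nonnegative on $[0,\infty)$. For $u<e^{-a}$ it exceeds $1/2-1/e>1/8$. By (8) and (10), $E\varphi(e^{-S(v)})\le1-e^{-\beta}\le\beta$. Now apply Markov's inequality.

(b) Rescale the block to $[0,1]$ and measure volume in the space of polynomial coefficients. The coefficient norm, $\|P\|_\infty$ and $m^{-1}\sum_i|P_i|$ are equivalent, uniformly in $m\ge M$. Indeed the last two are norms for each $m$, and they converge to norms as $m\to\infty$.

Fix a simplex $\Delta_0$ of positive volume consisting of polynomials with values in $[0,1]$ on $[0,1]$. For $0<\beta\le1$ let $\Delta=-\varsigma\beta\rho\Delta_0$. Apply (a) at the vertices and use convexity. Outside an event of probability $8(M+1)\beta$, we get $S(-P)\le a$ for all $P\in\Delta$.

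Suppose this holds and $\xi>x\ge1$. Choose $P'$ with $\|P'\|_\infty>x\rho$ and $S(h-P')\le Ba$. By convexity, the set

$$D=\{Q\in\mathcal P_K:\ \|Q\|_\infty\ge(x-1)\rho/2,\ \ S(h/2-Q)\le Ba\}$$

contains $(P'+\Delta)/2$. Its volume is thus at least $c(\beta\rho)^M$.

On the other hand, (8) gives $m\Psi_a(t)\ge|t|/\rho-1$ for all $t$. So for fixed $Q$, (10) gives

$$Pr\big(S(h/2-Q)\le Ba\big)\le\exp\big(B+2-c\|Q\|_\infty/\rho\big).$$

Integrating over $Q$, the expected volume of $D$ is at most $c'\rho^Me^{-c_1x}$. By Markov's inequality,

$$Pr(\xi>x)\le8(M+1)\beta+c''\beta^{-M}e^{-c_1x}.$$

Take $\beta=e^{-c_1x/(M+1)}$. ∎

**Proof of Theorem 2:**

*The noise-free property.* Here $g$ is any density. For $\nu\le M(k+1)$,

$$Pr(\chi^2_\nu>\lambda_k)\le2^{\nu/2}e^{-\lambda_k/4}\le e^{-4a_k},$$

because $a_k\ge(k+1)\log2$.

Let $K$ be a block of level $k<J$ on which $f$ is a polynomial. Sum $|Z_I|^2$ over all $I\supseteq K$ on which $f$ is a polynomial. By Theorem 1 this sum is chi-squared with at most $M(k+1)$ degrees of freedom. The probability that some such sum exceeds its threshold is at most $\sum_k2^ke^{-4a_k}\le\alpha$. Otherwise every block on which $f$ is a polynomial is quiet, and $\hat f$ is a polynomial there.

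The same count shows that, when the curve is a polynomial on a block $K$ of level $k$,

$$Pr(K\text{ is not quiet})\le\sum_{l\ge k}2^{l-k}e^{-4a_l}\le2e^{-4a_k}. \tag{11}$$

*The risk bound.* Fix $i$ and $j$. Let $K_k$ be the block of level $k$ containing $i$, and write $e_k=e_k(i)$. Let $S_k$ and $\varsigma_k$ correspond to this block and to $a=a_k$.

Suppose $2e_k\le\rho_k$. Shifting the best approximation by a constant gives a polynomial $P_k$ such that $h_k=f-P_k$ satisfies $0\le\varsigma_kh_k\le2e_k$ on $K_k$. Define the event

$$G_k=\{K_k\text{ is quiet and }S_k(h_k)\le a_k\}.$$

If $2e_k>\rho_k$, let $G_k$ be empty. Since $e_J=0$, the event $G_J$ is certain.

The variable $S_k(h_k)$ is the log likelihood ratio of $f$ against $P_k$, based on the data in $K_k$. Whether $K_k$ is quiet depends only on these data. So Lemma 2(a), a change of measure and (11) give

$$Pr(G_k^c)\le\frac{16e_k}{\rho_k}+e^{a_k}\cdot2e^{-4a_k}\le\frac{16e_k}{\rho_k}+8^{-k}. \tag{12}$$

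This bound is trivially true when $2e_k>\rho_k$.

On $G_k$, the block $K_k$ lies in a maximal quiet block. Let $\hat P$ be the polynomial fitted there. By (6),

$$S_k\big(h_k-(\hat P-P_k)\big)=S_k(h_k)+\ell_{K_k}(\hat P)-\ell_{K_k}(P_k)\le(B_0+1)a_k .$$

Hence on $G_k$

$$|\hat f_i-f_i|\le(\xi_k+1)\rho_k,$$

where $\xi_k$ is the variable of Lemma 2(b) with $h=h_k$ and $B=B_0+1$. Put $\xi_k=0$ if $2e_k>\rho_k$.

Use the first $k\ge j$ for which $G_k$ occurs. This gives

$$E|\hat f_i-f_i|^r\le\rho_j^rE(\xi_j+1)^r+\sum_{k=j}^{J-1}\rho_{k+1}^r\,E\big[(\xi_{k+1}+1)^r1_{G_k^c}\big].$$

Split the last expectation according to whether $\xi_{k+1}$ exceeds a large multiple of $k-j+1$. By Lemma 2(b), it is at most

$$c(k-j+1)^rPr(G_k^c)+c\,8^{-(k-j)} .$$

Now insert (12) and (9). The terms containing $e_k$ give the sum in (5). Since $r\le2$, the other terms total at most $c\rho_j^r\sum_{l\ge0}(l+1)^44^l8^{-l}\le c'\rho_j^r$. ∎

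The next lemma gives the lower bound. Let $b:[0,1]\to[0,1]$ be one of two functions: the indicator of $[0,\frac12)$, or a fixed $C^\infty$ function which is positive on $(0,\frac12)$, zero elsewhere, and flat at $0$. A *bump* on a block is the rescaled copy of $b$.

**Lemma 3.** Let $j<J$ and $0<t\le\rho_j/800$, and let $\varsigma$ be the sign for $(m_j,a_j)$. Consider the curves which on each block of level $j$ equal either zero or $\varsigma t$ times the bump. Every $\alpha$-noise-free estimator has mean absolute error at least $ct$ at one of these curves.

Proof: Put a bump on each of the $N=2^j$ blocks independently with probability $1/2$. Let $p_0$ and $p_1$ be the densities of the data in a block without and with the bump. Call a block *ambiguous* if $p_0\ge e^{-a_j/10}p_1$ at the observed data. By Lemma 2(a) with $\theta=1/10$, a block with a bump is ambiguous with probability at least $0.9$.

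Given the data, the bump indicators are independent. An ambiguous block has no bump with conditional probability at least $w=\frac12e^{-a_j/10}$.

Let $R$ be the number of ambiguous blocks on which $\tilde f$ is not a polynomial. The noise-free property and concavity in $R$ give

$$\alpha\ge E\big[1-(1-w)^R\big]\ge\frac{ER}{N}\big(1-(1-w)^N\big)\ge\frac{ER}{N}\cdot\frac{Nw}{1+Nw}\ge\frac{ER}{N}\cdot\frac{\alpha^{1/10}}3 .$$

Thus $ER\le3\alpha^{9/10}N\le0.38N$. The expected number of ambiguous blocks with a bump is at least $0.45N$. So on average at least $0.07N$ blocks carry a bump while $\tilde f$ is a polynomial on them.

On such a block the average absolute error is at least $ct$. Indeed, the bump vanishes on the right half and has average at least $c$. By equivalence of norms, the average absolute value of a polynomial on the block is at most a constant times that on the right half. The Bayes risk is therefore at least $c't$. ∎

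**Proof of Theorem 3:**

Constants may now depend on $M,s,r,p,q$.

*Upper bound.* Let $f\in\mathcal A(s,L)$. Average (5) over $i$ with $j$ fixed, and use (9) and $s>r-1$. This gives

$$\frac1n\sum_iE|\hat f_i-f_i|^r\le c\big(\rho_j^r+\rho_j^{r-1}L2^{-js}1_{j<J}\big),$$

which proves the upper bound for $\mathcal A(s,L)$.

For the Besov ball it suffices to check that $B^s_{p,q}(L)\subset\mathcal A(s,cL)$. Whitney's inequality (see DeVore and Popov 1988) gives piecewise polynomials on the dyadic partitions of level $l$ with $L_p$ error at most $cL2^{-ls}$. Take the sup norm of the difference of two successive approximations on each interval of level $l$. By equivalence of norms, these numbers have $\ell_p$ norm at most $cL2^{-l(s-1/p)}$.

Sum over $l>k$. The uniform errors on the intervals of level $k$ have $\ell_p$ norm at most $cL2^{-k(s-1/p)}$. By Hölder's inequality their average is at most $cL2^{-ks}$.

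*Lower bound.* Let $j$ be the first level in $\{1,\ldots,J-1\}$ with $\rho_j>L2^{-js}$, and let $j=J$ if there is none. Since $L\ge\rho_0$,

$$\rho_{j-1}\le L2^{-(j-1)s},\qquad R^*\le2\rho_j\le8\rho_{j-1}.$$

Apply Lemma 3 at level $j-1$ with $t=c_0\rho_{j-1}$, where $c_0$ is small.

With the indicator bump, $e_k(i)\le t$ for $k\le j-1$ and $e_k(i)=0$ for $k\ge j$. So the curves lie in $\mathcal A(s,L)$. With the smooth bump, the $M$-th modulus of smoothness at step $u$ is at most $ct\min\{1,(2^ju)^M\}$. The Besov seminorm is then at most $c't2^{js}\le L$.

In both cases $R_r(\tilde f,\mathcal F)\ge R_1(\tilde f,\mathcal F)\ge c\rho_{j-1}\ge cR^*/8$. ∎

**Proof of Theorem 4:**

*Existence.* In the Gaussian case, choose an $N$-dimensional subspace containing the polynomials, and an orthonormal basis of it in which the constant vector has equal coordinates. Let $c$ be the rescaled coordinates in this basis, and $d$ the coordinates in the orthogonal complement.

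In cases (ii) and (iii), treat the observations in pairs, with $d=y_1-y_2$. In case (ii) take $c=\gamma^{-1}\log(e^{\gamma y_1}+e^{\gamma y_2})$. The sum and the ratio of two i.i.d. gamma variables are independent. In case (iii) take the minimum, or the maximum for the reflected law, and use lack of memory.

Conversely, suppose a pyramid step exists. Write $g_u=g(\cdot+u)$. Identities between functions or sets below hold up to Lebesgue null sets.

*Step 1: two observations are equivalent to one coarse coefficient.* A one-to-one Borel map preserves total variation distances and likelihood ratios. Under the constant curve $t$, the law of $c_1$ is translated by $t$, and this law is continuous in $t$ in total variation. So $c_1$ has a density $h$. For each $t$, almost surely under pure noise,

$$\prod_{i=1}^{2N}\frac{g(\epsilon_i-t)}{g(\epsilon_i)}=\prod_{k=1}^N\frac{h(c_k-t)}{h(c_k)} . \tag{13}$$

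The two sides are products of $N$ i.i.d. copies of the processes

$$X(t)=\frac{g(\epsilon_1-t)g(\epsilon_2-t)}{g(\epsilon_1)g(\epsilon_2)},\qquad X'(t)=\frac{h(c_1-t)}{h(c_1)} .$$

Take $t_1,\ldots,t_l$ and positive weights $\theta_\nu$ with sum at most one. Taking mixed moments in (13) and then $N$-th roots gives

$$E\prod_\nu X(t_\nu)^{\theta_\nu}=E\prod_\nu X'(t_\nu)^{\theta_\nu}\le1. \tag{14}$$

By uniqueness of Laplace transforms, the two vectors have the same law on the open positive orthant. This holds for every subset of the $t_\nu$. Inclusion and exclusion then shows that $X$ and $X'$ have the same finite-dimensional distributions.

Both processes are jointly measurable and have paths in $L^1$ almost surely. Their integrals against bounded functions are almost sure limits of weighted averages at independent random times. So they have the same law as random elements of $L^1$.

The paths of $X'$ lie in the $\sigma$-compact set of positive multiples of translates of $h(-\,\cdot)$. Hence so do those of $X$, almost surely. The density of $\epsilon_2-\epsilon_1$ is positive on the open set $U=\{u:\int\sqrt{gg_u}>0\}$. It follows that $gg_u$ is proportional to a translate of $h$ for almost every $u\in U$.

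*Step 2: geometric means of translates are translates.* The normalized function $\sqrt{gg_u}$ is continuous in $L^1$ on $U$. The translates of a density form a closed subset of $L^1$, homeomorphic to the line. So for every $u\in U$ this function is a translate of the normalized $\sqrt h$. At $u=0$ it equals $g$. Therefore

$$\sqrt{gg_u}\propto g_{b(u)}\quad\text{for all }u\in U, \tag{15}$$

with $b$ continuous and $b(0)=0$. Repeated use of (15) and continuity show that $g^{1-\theta}g_u^\theta$ is proportional to a translate of $g$ for all $0<\theta<1$. The shift is continuous in $\theta$.

*Step 3: solving (15).* Let $D=\{g>0\}$. There are two cases.

First suppose $g_u/g$ is nonconstant on $D\cap(D-u)$ for some $u\in U$. The shifts obtained as $\theta$ varies then fill a nondegenerate interval. These translates share one support, so $D=R$. The logarithm of the ratio of any two of them lies in the space $\mathcal E$ spanned by $1$ and $\log(g_u/g)$.

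Take such a log ratio for two distinct interior shifts. It is nonconstant, and its small translates remain in $\mathcal E$. So $\mathcal E$ is translation invariant. Translation is continuous for local convergence in measure, so it acts on $\mathcal E$ as a one-parameter matrix group fixing the constants. By Fubini's theorem, $\mathcal E$ is spanned by $\{1,x\}$ or by $\{1,e^{\gamma x}\}$.

For small $t$, the function $\log g_t-\log g$ lies in $\mathcal E$, with coefficients continuous in $t$. By Fubini's theorem again, $\log g$ is locally bounded. Its distributional derivative is a limit of elements of $\mathcal E$, so it belongs to $\mathcal E$. Integrating, and using that $g$ is integrable, gives (i) or (ii).

Now suppose $g_u/g$ is constant on $D\cap(D-u)$ for every $u\in U$. Then $D\ne R$, since otherwise $g$ would equal all its translates. By (15),

$$D-b(u)=D\cap(D-u).$$

If $b$ vanished near zero, we would have $D\subset D-u$ for small $u$ of both signs, and so $D=R$. Hence the values of $b$ cover a one-sided neighborhood of zero. All translations in that direction map $D$ into itself, so $D$ is a half-line. On it $g_u/g$ is constant, which is lack of memory. This gives (iii).

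*Step 4: two vanishing moments.* Let $M\ge2$. A step of order $M$ is also a step of order one, so $g$ is in the list. The function $\Psi_2(t)$ is minus the log Hellinger affinity of $g$ and $g_t$. By (14), the corresponding function for $h$ is $2\Psi_2$. Computing the affinity between the curves $0$ and $P$ before and after the transform gives

$$\sum_{i=1}^{2N}\Psi_2(P_i)=2\sum_{k=1}^N\Psi_2\big((AP)_k\big).$$

In case (ii), $\Psi_2(t)=\kappa\log\cosh(\gamma t/2)$. In case (iii), $\Psi_2(t)=|t|/(2\sigma)$. In both cases $\Psi_2(t)/|t|$ has a positive finite limit as $|t|\to\infty$.

Take $P_i=\tau(i-t)$. Then $(AP)_k=\tau(v_k-t)$ for fixed numbers $v_k$. Divide by $\tau$ and let $\tau\to\infty$, to get

$$\sum_{i=1}^{2N}|i-t|=2\sum_{k=1}^N|v_k-t|\qquad\text{for all }t.$$

The left side has $2N$ corners and the right side has at most $N$. This contradiction leaves only the Gaussian case. ∎
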